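# Extremal domains for a class of optimal value functions with a semilinear equality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a constant can be approximated in a weighted $H^1$ norm by solutions of a semilinear elliptic equation when no boundary condition is imposed. The least error is a shape function whose directional derivative was computed by Sturm. We ask which domain of given volume makes it largest. For convex nonlinearities we show that the answer is the ball in every dimension, provided the gradient weight or the volume lies below an explicit threshold. We also prove a stability estimate with the optimal exponent. For the linear equation in the plane we remove both restrictions, for domains of arbitrary connectivity. An example shows that without convexity the optimal states on a disc need not be radial.

## 1 Introduction

Let a bounded Lipschitz domain $\Omega\subset\mathbf R^d$, $d\ge2$, numbers $a>0$, $\gamma\ge0$ and an increasing function $\varrho$ with $\varrho(0)=0$ be given. We consider the optimal value function
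$$
J(\Omega):=\inf_{u\in E(\Omega)}f(\Omega,u),\qquad f(\Omega,u):=\int_\Omega (u-a)^2+\gamma|\nabla u|^2\,dx,
$$
where the set of states is
$$
E(\Omega):=\{u\in H^1(\Omega)\cap C^2(\Omega):\ \Delta u=\varrho(u)\}.
$$
This is the shape function of Sturm [14, Sec. 4] with a constant source and a constant target. A substitution $u\mapsto\pm(u-u_0)$ removes the source and makes the target positive, unless the target is itself a state.

Sturm proves that $J$ has directional shape derivatives, but does not discuss its extremal domains. At fixed volume the infimum of $J$ is zero (Remark 3.3). We therefore ask on which domain the target is hardest to reach. Let $B$ be the ball with $|B|=|\Omega|$, let $R$ be its radius and put $L:=\varrho'(2a)$. Assuming that $\varrho$ is convex on $[0,\infty)$, we prove
$$
J(\Omega)\le J(B),\quad\text{with equality only for balls,}\tag{1.1}
$$
in each of the following cases:

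- (a) $\gamma L\le1$;
- (b) $LR^2\le d/2$;
- (c) $d=2$ and $\varrho$ is linear.

In cases (a) and (b) with $\gamma>0$, the deficit $J(B)-J(\Omega)$ controls the square of the Fraenkel asymmetry, and this exponent is optimal. We do not know whether (1.1) holds in the remaining cases.

The closest earlier results concern the equation $\Delta u=1$. The least Dirichlet integral of its solutions is the torsional rigidity, which the ball maximises by Saint-Venant's inequality [12]. By duality, the least squared $L_2$ norm of its solutions is the compliance of a uniformly loaded clamped plate. Ashbaugh, Bucur, Laugesen and Leylekian [2] proved that the ball maximises this as well. Their theorem was extended to plates under tension by Freitas and Leylekian [5]. Mortazavi [9] treats compression and proves quadratic stability in the plane. Related bounds for the distance to harmonic vector fields are given in [6].

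All these problems are linear. The first two are limiting cases of (1.1), obtained from $\Delta u=1+\varepsilon u$ as $\varepsilon\searrow0$. One further case of (1.1) is classical: if $\varrho$ is linear and $\gamma L=1$, then $J$ is a multiple of the torsional rigidity of $-\Delta+L$, and Schwarz symmetrisation applies. For nonlinear $\varrho$ the set of states is not convex, and control problems of this kind may have several minimisers [11]. The local optimality of the ball for a Dirichlet energy with a small semilinear term is studied in [8].

Our proofs construct a single good state on $\Omega$. They start from Talenti's differential inequality [16] and the mass comparison for equations with absorption [1, 3, 17]. That theory compares solutions with equal boundary values. We compare solutions with equal means, which orders the integrals of all convex functions of the states. In case (c) we also have to order the Dirichlet integrals. For this we give the state its own constant value on each hole, chosen so that all sublevel sets become simply connected.

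### Notation

All domains are bounded and Lipschitz. We write $m:=|\Omega|$, centre $B=B_R$ at the origin and identify radial functions with their profiles. We set $D(u):=\int|\nabla u|^2dx$, the integral being taken over the domain on which $u$ is a state. The squared perimeter of a ball of volume $s$ is denoted by $\kappa(s)$. The torsional rigidity and the Fraenkel asymmetry are
$$
T(\Omega):=\max_{w\in H^1_0(\Omega)}\int_\Omega 2w-|\nabla w|^2\,dx,\qquad \mathcal A(\Omega):=\inf_{x\in\mathbf R^d}\frac{|\Omega\,\triangle\,(x+B)|}{m}.
$$
Direct computation gives
$$
\int_0^m\frac{s}{\kappa(s)}\,ds=\frac{R^2}{2d},\qquad \int_0^m\frac{s^2}{\kappa(s)}\,ds=T(B).\tag{1.2}
$$

## 2 Comparison theorem via states of equal mean

### 2.1 The optimal state and its adjoint on the ball

**Assumption (H0).** The function $\varrho\in C^2(\mathbf R)$ is strictly increasing and $\varrho(0)=0$.

For $c\ge0$ let $u_c\in E(\Omega)\cap C(\overline\Omega)$ be the state with boundary value $c$. By the maximum principle, $0<u_c<c$ in $\Omega$ for $c>0$, and $|u_c-u_{c'}|\le|c-c'|$. On the ball $u_c$ is radial. The Lagrangian on the ball is
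$$
G(u,p):=f(B,u)+\int_B\nabla u\cdot\nabla p+\varrho(u)p\,dx .
$$

**Lemma 2.1.** *Assume (H0). The function $c\mapsto f(B,u_c)$ attains its minimum over $[0,\infty)$ at some $C\in(0,2a)$. Let $U$ be the corresponding state on $B$, and let $p\in H^1_0(B)$ solve the adjoint equation*
$$
-\Delta p+\varrho'(U)p=2(a-U)+2\gamma\varrho(U).
$$
*Then $p\ge0$ and $p'(R)+2\gamma U'(R)=0$. In particular, for all $\varphi\in H^1(B)$,*
$$
\int_B 2(U-a)\varphi+\nabla(2\gamma U+p)\cdot\nabla\varphi+\varrho'(U)p\varphi\,dx=0.\tag{2.1}
$$

*Proof.* Let $c>0$, $W:=u_c$ and $\phi:=\partial_cu_c$. Then $W'>0$ for $r>0$. Moreover $\Delta\phi=\varrho'(W)\phi$ and $\phi(R)=1$, so $\phi$ is positive and nondecreasing. We have
$$
\frac12\frac{d}{dc}f(B,u_c)=\int_B(W-a)\phi\,dx+\gamma\int_BW'\phi'\,dx.\tag{2.2}
$$
The function $\zeta:=rW'$ solves $\Delta\zeta=\varrho'(W)\zeta+2\varrho(W)$. Green's formula gives
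$$
r^{d-1}(\zeta'\phi-\zeta\phi')=2\int_0^r\varrho(W)\phi\,s^{d-1}ds\le2r^{d-2}\zeta\phi .
$$
Hence $r^2\phi/\zeta=r\phi/W'$ is nondecreasing, and so is $r^{d-1}\phi/W'$. Substituting $t=W(r)$ and using Chebyshev's integral inequality we obtain
$$
\int_B(W-a)\phi\,dx\ge\Big(\frac{W(0)+c}{2}-a\Big)\int_B\phi\,dx .
$$
So (2.2) is positive for $c\ge2a$. For small $c>0$, on the other hand,
$$
f(B,u_c)-f(B,0)=\int_BW^2-2aW+\gamma(c-W)\varrho(W)\,dx<0 .
$$
This proves the first claim.

At $c=C$ the expression (2.2) vanishes, so $\int_B(a-U)\phi\,dx\ge0$. Since $a-U$ decreases, the integral over every $B_r$, $r\le R$, is nonnegative too. Therefore
$$
|\partial B_r|\,(p'\phi-p\phi')(r)=-2\int_{B_r}\big(a-U+\gamma\varrho(U)\big)\phi\,dx\le0 .
$$
Thus $p/\phi$ is nonincreasing and $p\ge0$. For $r=R$ the right hand side equals
$$
-2\gamma\int_BU'\phi'+\varrho(U)\phi\,dx=-2\gamma|\partial B|\,U'(R).
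$$
This gives the boundary condition, and (2.1) follows by integration by parts. ∎

We keep the notation $U,C,p$ and put $\alpha:=U(0)>0$.

**Assumption (H1).** The function $\varrho$ is convex on $[0,\infty)$.

Examples are $t$, $t^3$, $\sinh t$ and $e^t-1$. Under (H1) we have $\varrho'\le L$ on $[0,C]$.

**Lemma 2.2.** *Assume (H0)–(H1). Every $u\in H^1(B)\cap C^2(B)$ with $\Delta u\ge\varrho(u)$ satisfies*
$$
f(B,u)\ge f(B,U)+\int_B(u_+-U)^2dx .
$$
*In particular $J(B)=f(B,U)$, and $U$ is the only minimiser.*

*Proof.* Put $w:=u_+$. Then $f(B,w)\le f(B,u)$ because $a>0$. By Kato's inequality, $\Delta w\ge\varrho(w)$ in the sense of distributions. Testing with $(p-\varepsilon)_+$ and letting $\varepsilon\searrow0$ gives $G(w,p)\le f(B,w)$. Finally, $p\ge0$, (H1) and (2.1) yield
$$
G(w,p)\ge G(U,p)+\int_B(w-U)^2dx,
$$
and $G(U,p)=f(B,U)$. ∎

### 2.2 A comparison theorem

Let $u\in E(\Omega)\cap C(\overline\Omega)$ satisfy $t_0:=\min u>0$, and put $c:=\max u$. With all sets taken inside $\Omega$, define
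$$
\begin{aligned}
\mu(t)&:=|\{u<t\}|, & k(t)&:=\int_{\{u<t\}}\varrho(u)\,dx,\\
P(t)&:=\mathcal H^{d-1}(\{u=t\}), & F(t)&:=\int_{\{u=t\}}|\nabla u|\,d\mathcal H^{d-1}.
\end{aligned}
$$
Since $\Delta u>0$, the gradient vanishes only on a null set. By the coarea formula $\mu$ and $k$ are absolutely continuous. Together with the Cauchy–Schwarz inequality it gives
$$
k'=\varrho(t)\mu'\quad\text{and}\quad P^2\le F\mu'\quad\text{a.e.},\qquad D(u)=\int_{t_0}^cF\,dt.\tag{2.3}
$$

**Theorem 2.3.** *Let $u$ be as above. Suppose that (H0)–(H1) and the following conditions hold.*

- **(H2)** *For almost every $t\in(t_0,c)$ we have $P(t)^2\ge\kappa(\mu(t))$ and $F(t)\le k(t)$.*
- **(H3)** $\int_\Omega u\,dx=\int_BU\,dx$.

*Then $\alpha\le t_0<c\le C$, and for every convex $\Psi\in C^2([0,C])$,*
$$
\int_\Omega\Psi(u)\,dx\le\int_B\Psi(U)\,dx.\tag{2.4}
$$
*The number $N:=\int_BU^2dx-\int_\Omega u^2dx\ge0$ vanishes only if $u$ and $U$ are equimeasurable, and*
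$$
D(U)-D(u)+LN\ge m\varrho(\alpha)(C-c).\tag{2.5}
$$
*If in addition $LR^2\le d/2$, then*
$$
LN\le\tfrac89\,m\varrho(\alpha)(C-c).\tag{2.6}
$$

We first reduce the theorem to one dimension. Let $v:[0,m]\to[t_0,c]$ be the inverse of $\mu$, that is, the increasing rearrangement of $u$. By (2.3) and (H2) we have $\mu'\ge\kappa(\mu)/k$. So $v$ is locally Lipschitz on $(0,m]$, hence absolutely continuous on $[0,m]$, and
$$
\sigma:=\frac K\kappa-v'\ge0\quad\text{a.e.},\qquad\text{where } K(s):=\int_0^s\varrho(v)\,d\tau .
$$
For the increasing rearrangement $V$ of $U$ the corresponding quantity is zero. Put
$$
h(s):=\int_0^s(v-V)\,d\tau,\qquad b(s):=\int_0^1\varrho'\big(\theta v(s)+(1-\theta)V(s)\big)\,d\theta .
$$
The function $b$ is the coefficient of the averaged adjoint equation of [14], evaluated at the rearranged states. By (H1) it is nonnegative and nondecreasing. Subtracting the relations for $v$ and $V$ gives
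$$
h''+\sigma=\frac\delta\kappa,\qquad \delta(s):=\int_0^sbh'\,d\tau=b(s)h(s)-\int_0^sh\,db.\tag{2.7}
$$

**Lemma 2.4.** *Assume (H0)–(H2). If $h(m)\ge0$ or $h'(m)\ge0$, then $h\ge0$ on $[0,m]$.*

*Proof.* Suppose that $h$ is negative somewhere. Let $s_0\in[0,m)$ be maximal such that $h\ge0$ on $[0,s_0]$. Then $h(s_0)=0$ and $h'(s_0)\le0$, and (2.7) gives $\delta(s_0)\le0$.

For $s\ge s_0$ put $M(s):=\max_{[s_0,s]}(h')_+$. Then $\delta(s)\le b(m)sM(s)$, and so
$$
M(s)\le b(m)\int_{s_0}^s\frac{\tau}{\kappa(\tau)}M(\tau)\,d\tau .
$$
By (1.2) and Gronwall's lemma, $M=0$. Thus $h'\le0$, $\delta\le0$ and $h''\le0$ on $[s_0,m]$. As $h$ is negative somewhere in this interval, both $h(m)$ and $h'(m)$ are negative. This is a contradiction. ∎

**Proof of Theorem 2.3.** By (H3) we have $h(m)=0$, so $h\ge0$. Hence $h'(0)\ge0\ge h'(m)$, which means $t_0\ge\alpha$ and $c\le C$. In particular $b\le L$, and (2.7) yields
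$$
h''+\sigma\le Lh/\kappa.\tag{2.8}
$$
For convex $\Psi$,
$$
\int_0^m\Psi(V)-\Psi(v)\,ds\ge-\int_0^m\Psi'(v)h'\,ds=\int_0^m\Psi''(v)v'h\,ds\ge0,
$$
which is (2.4). Similarly,
$$
N=\int_0^mh\,(v'+V')\,ds.\tag{2.9}
$$
Since $V'>0$, the equality $N=0$ forces $h=0$, that is, $v=V$.

By (2.3) and (H2),
$$
D(u)\le\int_{t_0}^ck\,dt=\int_\Omega(c-u)\varrho(u)\,dx\le\int_\Omega(C-u)\varrho(u)\,dx-m\varrho(\alpha)(C-c),
$$
whereas $D(U)=\int_B(C-U)\varrho(U)\,dx$. The function $\Psi(t):=(C-t)\varrho(t)+Lt^2$ satisfies
$$
\Psi''=(C-t)\varrho''+2(L-\varrho')\ge0\quad\text{on }[0,C].
$$
So (2.5) follows from (2.4).

Now let $LR^2\le d/2$. We may assume $h\not\equiv0$. Let $s_1\in(0,m)$ be a maximum point of $h$. Integrating $(sh'-h)'=sh''$ over $(s_1,m)$ and using (2.8) and (1.2) gives
$$
h(s_1)-m(C-c)\le\tfrac14h(s_1).
$$
Hence $h\le\frac43m(C-c)$. Moreover $V'\le\varrho(C)s/\kappa$, so that
$$
L(C-\alpha)\le\tfrac14\varrho(C)\le\tfrac14\big(\varrho(\alpha)+L(C-\alpha)\big).
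$$
Thus $L(C-\alpha)\le\frac13\varrho(\alpha)$. By (2.9) we have $N\le2(C-\alpha)\max h$, and (2.6) follows. ∎

## 3 Application to the semilinear problem in any dimension

We assume (H0)–(H1) in Sections 3.1 and 3.2. Here states with constant boundary values suffice.

### 3.1 Verification of the hypotheses

**Verification of Hypothesis (H2).** Let $u=u_c$ with $c>0$. For $t<c$ the set $\{u<t\}$ is relatively compact in $\Omega$, and its boundary lies in $\{u=t\}$. The isoperimetric inequality gives $P^2\ge\kappa(\mu)$. Testing the state equation with $(t-u)_+\in H^1_0(\Omega)$ gives $\int_{t_0}^tF=\int_{t_0}^tk$. So $F=k$ almost everywhere.

**Verification of Hypothesis (H3).** For $u=u_C$ we have $h'(m)=0$. Lemma 2.4 therefore gives $\int_\Omega u_C\,dx\ge\int_BU\,dx$. By continuity, $u_c$ satisfies (H3) for some $c\in(0,C]$. We fix this $c$.

The next lemma shows that $C-c$ controls the distance of $\Omega$ from a ball.

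**Lemma 3.1.** *We have $m(C-c)\ge\varrho(\alpha)e^{-\sqrt LR}\,\big(T(B)-T(\Omega)\big)$.*

*Proof.* We use the method of prescribed level sets [12]. The function
$$
w(x):=\int_{u(x)}^c\frac{\mu(t)}{k(t)}\,dt
$$
belongs to $H^1_0(\Omega)$, because $\mu/k\le1/\varrho(\alpha)$. By Fubini's theorem and the coarea formula, both $\int_\Omega w\,dx$ and $\int_\Omega|\nabla w|^2dx$ equal
$$
\int_{t_0}^c\frac{\mu^2}{k}\,dt=\int_0^m\frac{s^2v'}{K}\,ds.
$$
With (1.2) and $K(s)\ge\varrho(\alpha)s$ we obtain
$$
T(B)-T(\Omega)\le\int_0^m\frac{s^2\sigma}{K}\,ds\le\frac1{\varrho(\alpha)}\int_0^ms\sigma\,ds .
$$
Let $Z(s)$ be the integral of $e^{\sqrt Lx_1}$ over the centred ball of volume $s$. Then $Z''=LZ/\kappa$ and $s\le Z(s)\le se^{\sqrt LR}$. By (2.8),
$$
\int_0^ms\sigma\,ds\le\int_0^mZ\sigma\,ds\le\int_0^mZ''h-Zh''\,ds=Z(m)(C-c).\qquad∎
$$

**Application of Theorem 2.3.** We use the quantitative Saint-Venant inequality of Brasco, De Philippis and Velichkov [4]. It states that, for a constant $c_d>0$ depending only on $d$,
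$$
T(B)-T(\Omega)\ge c_d\,m^{1+2/d}\mathcal A(\Omega)^2.\tag{3.1}
$$

**Theorem 3.2.** *Assume (H0)–(H1), and let $\gamma L\le1$ or $LR^2\le d/2$. Then*
$$
J(B)-J(\Omega)\ge\frac\gamma9\,\varrho(\alpha)^2e^{-\sqrt LR}\,\big(T(B)-T(\Omega)\big)\ge0,
$$
*and $J(\Omega)=J(B)$ only if $\Omega$ is a ball. For $\gamma>0$ there is $c_*>0$, depending only on $d,m,\varrho,a,\gamma$, such that*
$$
J(B)-J(\Omega)\ge c_*\mathcal A(\Omega)^2.\tag{3.2}
$$

*Proof.* By Lemma 2.2 and (H3),
$$
J(B)-J(\Omega)\ge f(B,U)-f(\Omega,u)=N+\gamma\big(D(U)-D(u)\big).\tag{3.3}
$$
By (2.5) the right hand side is at least $(1-\gamma L)N+\gamma m\varrho(\alpha)(C-c)$. In both cases this is at least $\frac\gamma9m\varrho(\alpha)(C-c)$, where the second case uses (2.6). Lemma 3.1 and (3.1) now give the two estimates, and they settle the case of equality for $\gamma>0$.

If $\gamma=0$ and $J(\Omega)=J(B)$, then $N=0$. Hence $c=C$, and $\mathcal A(\Omega)=0$ by Lemma 3.1 and (3.1). ∎

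**Remark 3.3.** By the maximum principle, $a-u_a$ is at most $\varrho(a)$ times the torsion function of $\Omega$. Consequently
$$
J(\Omega)\le\int_\Omega(a-u_a)\big(a-u_a+\gamma\varrho(u_a)\big)\,dx\le\big(a+\gamma\varrho(a)\big)\varrho(a)\,T(\Omega).
$$
This tends to zero along thin domains of fixed volume.

### 3.2 Optimality of the exponent

**Proposition 3.4.** *The exponent $2$ in (3.2) cannot be lowered.*

*Proof.* Let $S\ne0$ be a symmetric matrix with trace zero. The ellipsoids $\Omega_\tau:=e^{\tau S}B$ have volume $m$ and asymmetry comparable to $|\tau|$ for small $\tau$. It suffices to show $J(\Omega_\tau)\ge J(B)-O(\tau^2)$.

Put $A:=e^{-2\tau S}$. For $u\in E(\Omega_\tau)$ let $w(x):=u_+(e^{\tau S}x)$. As in Lemma 2.2,
$$
f(\Omega_\tau,u)\ge G_\tau(w):=\int_B(w-a)^2+A\nabla w\cdot\nabla(\gamma w+p)+\varrho(w)p\,dx .
$$
Write $\varphi:=w-U$. From $p\ge0$, (H1), (2.1) and Young's inequality we get, uniformly in $u$,
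$$
G_\tau(w)-G_\tau(U)\ge\int_B(A-I)\nabla(2\gamma U+p)\cdot\nabla\varphi+\gamma A\nabla\varphi\cdot\nabla\varphi\,dx\ge-O(\tau^2).
$$
Finally,
$$
G_\tau(U)-J(B)=\int_B(A-I)\nabla U\cdot\nabla(\gamma U+p)\,dx=O(\tau^2),
$$
since $U$ and $p$ are radial and $\operatorname{tr}S=0$. ∎

### 3.3 On the condition (H1) and non-radial minimisers

Lemma 2.2 fails without convexity, although all data are constant.

**Proposition 3.5.** *Let $B\subset\mathbf R^2$ be a disc and $a>0$. There are $\gamma>0$ and a smooth, Lipschitz continuous function $\varrho$ with $\varrho(0)=0$ and $\varrho'\ge1$ such that no minimiser of $f(B,\cdot)$ over $E(B)$ is radial.*

Minimisers exist for such data by [14, Sec. 4.1], so their rotations form a continuum of minimisers.

*Proof.* It is enough to find, for $\gamma=0$, a state that is strictly better than the best radial state. This property then persists for small $\gamma>0$. So let $\gamma=0$.

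Let $U,C$ be given by Lemma 2.1 for the function $t\mapsto t$, and put $g:=U'(R)$. Since (2.2) vanishes at $C$, we have $C>a$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,-3]$ and $\chi=1$ on $[-2,\infty)$. Then
$$
\int\chi''(x)x^2e^{2x}dx=-2\int\chi'(x)\,x(1+x)e^{2x}dx<0,
$$
so we can fix $\eta>0$ with
$$
1+\eta\,\frac{C-a}{g^2}\int\chi''(x)x^2e^{2x}dx<0.\tag{3.4}
$$
For large $n\in\mathbf N$ put $\varepsilon:=R/n$ and
$$
\varrho(t):=t+\eta\,\chi\Big(\frac{t-C}{g\varepsilon}\Big).
$$
Let $W>0$ and $p$ be the best radial state and its adjoint for this $\varrho$, as given by Lemma 2.1. Radial states with negative boundary value are worse than the zero state and can be ignored.

*Step 1: location of $W$.* The radial state with central value $U(0)$ agrees with $U$ outside a boundary layer of width $O(\varepsilon)$. In this layer the two differ by $O(\varepsilon^2)$, because $0\le\varrho(t)-t\le\eta$. Hence $f(B,W)\le f(B,U)+O(\varepsilon^3)$. Since $\Delta W\ge W$, Lemma 2.2 for the linear equation gives $\|W-U\|_{L_2}=O(\varepsilon^{3/2})$.

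As $W$ is increasing, it follows that $W<C-3g\varepsilon$ on $B_{R/2}$ for large $n$. So $W=\lambda U$ there, with $\lambda=1+O(\varepsilon^{3/2})$. Repeating the boundary layer argument with $\lambda U$ in place of $U$ gives $\|W-U\|_{L_\infty}=O(\varepsilon^{3/2})$.

*Step 2: the second variation.* Consider the states with boundary values $W(R)+\tau\cos n\theta$. They depend smoothly on $\tau$, and their derivative at $\tau=0$ is $\psi(r)\cos n\theta$, where
$$
\psi''+\frac{\psi'}r=\Big(\frac{n^2}{r^2}+\varrho'(W)\Big)\psi,\qquad\psi(R)=1,\qquad0\le\psi\le(r/R)^n .
$$
On states, $f(B,\cdot)$ coincides with $G(\cdot,p)$. By (2.1), applied to $W$, the first derivative of the cost at $\tau=0$ vanishes, and the second equals
$$
Q:=\pi\int_0^R\big(2+\varrho''(W)p\big)\psi^2\,r\,dr .
$$
Introduce $x:=(r-R)/\varepsilon$. We have $\varepsilon^2\varrho'=O(\varepsilon)$, $0\le\psi\le e^x$ and $p(R)=p'(R)=0$. The equations for $\psi$ and $p$ and Step 1 therefore give, locally uniformly in $x\le0$,
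$$
\psi\to e^x,\qquad\varepsilon^{-2}p\to(C-a)x^2,\qquad\varepsilon^2\varrho''(W)\to\eta g^{-2}\chi''(x).
$$
For large $n$ the function $\varrho''(W)$ is supported in $-4\le x\le-1$. By dominated convergence, $Q/(\pi R\varepsilon)$ tends to the left hand side of (3.4). Hence $Q<0$ for large $n$. ∎

## 4 Application to the linear problem in the plane

In this section $d=2$, $\varrho$ is linear and $\gamma\ge0$ is arbitrary. After a dilation, which replaces $\gamma$ by $\gamma L$ and multiplies $J$ by a constant, we may assume $\varrho(t)=t$. In view of (3.3), we look for a state that satisfies (H2), (H3) and $D(u)\le D(U)$.

Let $I_0,I_1$ be the modified Bessel functions and $q:=I_1/I_0$. Since $I_0(r)=\frac1\pi\int_0^\pi e^{r\cos\theta}d\theta$ is log-convex, $q$ is increasing, with values in $(0,1)$ for $r>0$. We shall use
$$
\int_0^rs\,(I_0^2+I_1^2)\,ds=rI_0(r)I_1(r).\tag{4.1}
$$

### 4.1 Choice of the boundary values

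The complement of $\Omega$ consists of finitely many disjoint closed connected sets with nonempty interior: an unbounded one $H_0$ and the holes $H_1,\dots,H_n$. As in the torsion problem for multiply connected sections [13], our state will be constant on each boundary curve. There the constants are fixed by prescribing fluxes. We instead take them as small as possible, in the following sense.

Call a continuous function $z$ on $\mathbf R^2$ a *supersolution* if $\Delta z\le z$ in the sense of distributions. Equivalently, for every $x$ and all small $r$, the mean of $z$ over $\partial B_r(x)$ is at most $I_0(r)z(x)$. This property is local, is preserved under minima and holds for positive constants.

For $\xi\in[0,1]^n$ let $w_\xi$ be the continuous function that equals $1$ on $H_0$, equals $\xi_j$ on $H_j$ and is a state in $\Omega$. Let $\Xi$ be the set of those $\xi$ for which $w_\xi$ is a supersolution. This set is closed.

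If some supersolution $z$ agrees with $w_\xi$ outside $\Omega$, then $\xi\in\Xi$. Indeed, $w_\xi\le z$ by the maximum principle, so $w_\xi$ inherits the mean value inequality at all points outside $\Omega$. The choice $z=1$ shows that $\Xi\neq\emptyset$.

Choose $\xi\in\Xi$ with minimal $\xi_1+\dots+\xi_n$. By the strong maximum principle, $w_\xi>0$ in $\mathbf R^2$ and $w_\xi<1$ in $\Omega$. We set $u:=cw_\xi$, where $c>0$ is determined by (H3), and
$$
\omega_t:=\{x\in\mathbf R^2:\ u(x)<t\}.
$$
These sets may contain holes. The quantities $\mu,k,P,F$ refer to $u|_\Omega$ as before.

Call $t\in(t_0,c)$ *regular* if it is a regular value of $u|_\Omega$ and differs from all $c\xi_j$. By Sard's theorem almost every $t$ is regular. For such $t$ the set $\partial\omega_t=\{u=t\}$ is a finite union of disjoint smooth Jordan curves in $\Omega$.

**Lemma 4.1.** *For regular $t$, every component of $\omega_t$ is simply connected.*

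*Proof.* Otherwise $\{u>t\}\subset\mathbf R^2$ has a bounded component $O$. Each hole is contained in $O$ or disjoint from it, and $H_0$ is disjoint from it. At least one hole lies in $O$, since $u$ is subharmonic in $\Omega$ and equals $t$ on $\partial O$.

Put $z:=t$ in $O$ and $z:=u$ elsewhere. As $t$ is regular, $z=\min(u,t)$ in a neighbourhood of $\overline O$. So $z$ is a supersolution. The values of $z/c$ on the holes then form an element of $\Xi$ with a smaller sum than $\xi$, a contradiction. ∎

### 4.2 Analysis of the level sets

**Verification of Hypothesis (H2).** For regular $t$ the isoperimetric inequality gives
$$
P(t)^2\ge4\pi|\omega_t|\ge4\pi\mu(t).\tag{4.2}
$$
The distribution $u-\Delta u$ is a nonnegative measure on $\mathbf R^2$. It equals $u\,dx$ outside $\overline\Omega$, and $|\partial\Omega|=0$. Hence $\Delta u\le u\mathbf 1_\Omega\,dx$. Since $u$ is smooth near $\partial\omega_t$, the divergence theorem gives $F(t)=(\Delta u)(\omega_t)\le k(t)$.

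Theorem 2.3 therefore applies, and in particular $c\le C$. Lemma 4.1 provides a second bound for the flux.

**Lemma 4.2.** *For regular $t$ we have $F(t)\le t\,P(t)\,q\big(P(t)/2\pi\big)$.*

*Proof.* We use interior parallels, as Payne and Weinberger do in [10]. Let $\omega$ be a component of $\omega_t$, with perimeter $2\pi r$. Its inradius is at most $r$. Since $\omega$ is smooth and simply connected, the inequality of Sz.-Nagy [15] (see also [7]) applies: for almost every $s\in(0,r)$, the set $\{x\in\omega:\operatorname{dist}(x,\partial\omega)=s\}$ has length at most $2\pi(r-s)$.

Let $\hat u$ solve $\Delta\hat u=\hat u$ in $\omega$ with $\hat u=t$ on $\partial\omega$. Then $\hat u\le u$, so $|\nabla u|=\partial_\nu u\le\partial_\nu\hat u$ on $\partial\omega$. In Dirichlet's principle we compare $\hat u$ with $tI_0(r-\operatorname{dist}(\cdot,\partial\omega))/I_0(r)$. By the coarea formula and (4.1),
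$$
t\int_{\partial\omega}\partial_\nu\hat u\,d\mathcal H^1=\int_\omega|\nabla\hat u|^2+\hat u^2\,dx\le2\pi r\,t^2q(r).
$$
Summing over the components and using $q(r)\le q(P(t)/2\pi)$ proves the claim. ∎

**Lemma 4.3.** *We have $D(u)\le D(U)$.*

*Proof.* For $t,y>0$ define $r=r(t,y)$ by $2\pi r\,t\,q(r)=y$. The radial state on $B_r$ with boundary value $t$ has integral $y$. Its Dirichlet integral is
$$
\mathcal D(t,y):=\frac{2\pi t^2}{I_0(r)^2}\int_0^rsI_1(s)^2ds=\frac{y^2}{2\pi}\int_0^1\theta\,\frac{I_1(\theta r)^2}{I_1(r)^2}\,d\theta .
$$

*Step 1: properties of $\mathcal D$.* The radius $r$ increases with $y$ and decreases with $t$. At fixed $t$, the derivative of the first expression with respect to $r$ has the sign of
$$
rI_1(r)^2-2q(r)\int_0^rsI_1^2\,ds.
$$
This is nonnegative by (4.1) and $I_1\le I_0$. At fixed $y$, the second expression is nonincreasing in $r$. Indeed, $I_1$ has nonnegative Taylor coefficients, so $\log I_1(r)$ is a convex function of $\log r$. Hence
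$$
\partial_y\mathcal D\ge0,\qquad\partial_t\mathcal D\ge0 .
$$
Along the curves $t=\beta I_0(r)$, $y=2\pi\beta rI_1(r)$ with $\beta>0$, we have $dt/dr=tq$, $dy/dr=y/q$ and $d\mathcal D/dr=ytq$. The chain rule gives
$$
\frac{\partial_t\mathcal D}{y}+\frac{\partial_y\mathcal D}{t\,q(r)^2}=1.\tag{4.3}
$$

*Step 2: combining the two flux bounds.* Let $t$ be regular and $r:=r(t,k(t))$. We claim that $F\le tq(r)P$. If $P\le2\pi r$, this follows from Lemma 4.2. If $P\ge2\pi r$, it follows from $F\le k=2\pi r\,tq(r)$. Together with $P^2\le F\mu'$ we obtain, for almost every $t$,
$$
F\le t^2q(r)^2\mu' .
$$
Using this, $F\le k$, $k'=t\mu'$ and Step 1, we find
$$
\frac d{dt}\mathcal D(t,k(t))=\partial_t\mathcal D+t\mu'\,\partial_y\mathcal D\ge F\Big(\frac{\partial_t\mathcal D}{k}+\frac{\partial_y\mathcal D}{tq(r)^2}\Big)=F .
$$
We integrate over $(t_1,c)$, use $\mathcal D\ge0$ and let $t_1\searrow t_0$. Since $k(c)=\int_BU\,dx$ and $c\le C$,
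$$
D(u)\le\mathcal D(c,k(c))\le\mathcal D(C,k(c))=D(U).\qquad∎
$$

**Application of Theorem 2.3.** We can now settle case (c).

**Theorem 4.4.** *Let $d=2$ and $\varrho(t)=Lt$ with $L>0$. Every domain $\Omega$ carries a state $u$ such that*
$$
\int_\Omega u\,dx=\int_BU\,dx,\qquad\int_\Omega u^2dx\le\int_BU^2dx,\qquad\int_\Omega|\nabla u|^2dx\le\int_B|\nabla U|^2dx .
$$
*Consequently $J(\Omega)\le J(B)$ for every $\gamma\ge0$, with equality only if $\Omega$ is a disc.*

*Proof.* The three relations follow from (H3), Theorem 2.3 and Lemma 4.3. They imply $J(\Omega)\le J(B)$ by (3.3).

In case of equality $N=0$, so $v=V$ and $k\mu'=4\pi\mu$ almost everywhere. Since $P^2\le F\mu'\le k\mu'$, both inequalities in (4.2) are then equalities for almost every $t$. For these $t$ the set $\omega_t$ is a disc containing no hole. Thus $\Omega$ is an increasing union of discs, and hence a disc. ∎

## Conclusion

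We have shown that, in cases (a)–(c), the ball is the only domain of given volume on which a constant target is hardest to approximate. The proofs compare the optimal state on the ball with one state of the same mean, and never use an optimal state on $\Omega$.

Two questions remain open. The first is whether (1.1) holds when both $\gamma L>1$ and $LR^2>d/2$, if $\varrho$ is nonlinear or $d\ge3$. The second is whether the ball remains extremal for nonconvex $\varrho$. Proposition 3.5 shows that a comparison with radial states is not enough to prove this.
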